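\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage{braket}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Pers}{\mathrm{Pers}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\defeq}{\vcentcolon=}
\renewcommand{\epsilon}{\varepsilon}
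\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\SkH}{\Sk^{[H]}_{\epsilon,\varphi}}
\newcommand{\SkL}{\Sk^{[L]}_{\epsilon,\varphi}}
\newcommand{\cdiag}{c_{\partial\Omega}}

\title{A Local and Homogeneous model of Unbalanced Regularized Optimal Transport with sharp uniform error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a homogeneous model of regularized Optimal Transport (OT), the error per unit of mass is a meaningful quantity. We ask whether it can be made small for all input measures at once. For the Homogeneous Unbalanced Regularized OT model of Lacombe, the answer is negative whatever the regularization parameter $\epsilon$, because normalizing by the total masses destroys additivity over distant clusters. We replace this global normalization by a local one and obtain a divergence that is homogeneous, additive over distant clusters, and positive definite without any debiasing term. For the quadratic cost on $\R^d$, with Kullback-Leibler or Total Variation marginal penalties, its error per unit of mass lies between $-(\frac d4+o(1))\,\epsilon\log\frac1\epsilon$ and $(\frac d8+o(1))\,\epsilon\log\frac1\epsilon$, uniformly in the measures, and both constants are sharp. The same two constants turn out to be sharp for the usual Sinkhorn divergence between probability measures. Finally, we extend the construction to OT with Boundary, where it gives convergence rates for persistence measures of infinite mass.
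\end{abstract}

\section{Introduction}

Unbalanced Optimal Transport \citep{lms,chizat2018} compares two measures $\alpha,\beta$ by moving mass and paying a penalty for the mass that is created or destroyed. Its cost is an extensive quantity in two ways. It is \emph{homogeneous}: if all masses are doubled, so is the cost. It is also \emph{local}: if a second copy of the configuration is placed very far from the first one, the cost is doubled as well.

Numerical applications usually rely on entropic regularization \citep{cuturi}, debiased into a Sinkhorn divergence \citep{feydy,sejourne}. Lacombe \citep{lacombe} observed that the standard Unbalanced Regularized OT (UROT) model is not homogeneous, so that its output may depend on the unit of mass. He restored homogeneity with the HUROT model, which amounts to replacing the reference measure $\alpha\otimes\beta$ by $\alpha\otimes\beta/\sqrt{m(\alpha)m(\beta)}$, where $m$ is the total mass. He then used it to regularize the Optimal Transport with Boundary of Figalli and Gigli \citep{figalli}, which underlies the usual metrics between persistence diagrams \citep{divol}.

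In a homogeneous model, the regularization error divided by the mass does not depend on the unit of mass. This raises the question studied here:
\begin{center}
\emph{Can $\epsilon$ be chosen once and for all, so that the error per unit of mass\\ is small for every pair of measures?}
\end{center}
We show that this is impossible with HUROT, which gains homogeneity at the expense of locality. We then build a model that has both properties, prove that it answers the question positively, and determine its worst-case error to leading order.

\paragraph{Related work.} Error estimates are mostly available in the balanced case. For the quadratic cost on $\R^d$, the regularized cost exceeds the exact one by at most $\frac d2\epsilon\log\frac1\epsilon+O(\epsilon)$, with a remainder that depends on the supports or on the moments \citep{cpt,eckstein}; see also \citep{genevay,malamut}. For the Sinkhorn divergence $\Sk_\epsilon$, this yields an error bound with the constant $\frac d2$ on both sides. The error drops to $O(\epsilon^2)$ for regular densities \citep{chizat2020}. The closest result to ours is due to Feng \citep[Thm.~6.4]{feng}. In our normalization it reads
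\begin{equation}\label{eq:feng}
\Sk_\epsilon(\mu,\nu)\geq(1-t)\,\OT(\mu,\nu)-\tfrac d2\,\epsilon\log\tfrac2t,\qquad 0<t<1,
\end{equation}
for all probability measures with finite second moment. We improve the leading constant in \eqref{eq:feng} to its optimal value $\frac d4$, and prove a converse inequality whose optimal constant is $\frac d8$. In the unbalanced case, rates are known for fixed discrete measures \citep{nenna}, and other regularizations are discussed in \citep{buze}. We are not aware of any earlier bound that is uniform in the measures.

\subsection*{Outline and Contributions}

\begin{itemize}
\item Section~\ref{sec:background} sets the notation and recalls the existing models.
\item Section~\ref{sec:nonlocal} shows that HUROT is not local. For every $\epsilon$, its worst-case error per unit of mass is at least that of the functional that always returns $0$, and the same holds for UROT.
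\item Section~\ref{sec:model} introduces the local model. It is homogeneous, local and positive definite, it characterizes weak convergence, and it reduces to $\Sk_\epsilon$ in the balanced case.
\item Section~\ref{sec:error} contains the main results, Theorems~\ref{thm:main} and~\ref{thm:balanced}: two-sided error bounds with the sharp constants $\frac d4$ and $\frac d8$. They involve no diameter, moment or density bound.
\item Section~\ref{sec:boundary} treats OT with Boundary on an arbitrary domain. The error is $O(\epsilon^{1-p/2})$ for measures with finite total persistence of order $p<2$.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Preliminary definitions and notation}

We write $\MM$ for the set of finite non-negative measures on $\R^d$ with compact support, and $\PP$ for the probability measures among them. No bound on the supports is assumed. The mass of $\alpha$ is $m(\alpha)$, and $m_a=m_a(\alpha,\beta)\defeq\frac12(m(\alpha)+m(\beta))$. We set $\braket{f,\alpha}\defeq\int f\dd\alpha$ and $(f\oplus g)(x,y)\defeq f(x)+g(y)$. A \emph{plan} is a finite, compactly supported measure $\pi$ on $\R^d\times\R^d$, with marginals $\pi_1,\pi_2$. The set of plans with marginals $\mu,\nu$ is $\Pi(\mu,\nu)$. The letter $C$ denotes positive constants that \emph{depend only on $d$} and may change from line to line.

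The cost is $c(x,y)=|x-y|^2$, and $K\defeq e^{-c/\epsilon}$ is the Gaussian kernel. We write $Ka(x)\defeq\int K(x,y)\dd a(y)$. The formula $\braket{a,b}_K\defeq\braket{Ka,b}$ defines an inner product on finite signed measures, and $\|Ka\|_\infty\leq\|a\|_K$ by the Cauchy-Schwarz inequality.

Given a convex $\varphi\geq0$ with $\varphi(1)=0$, let $D_\varphi(\mu|\alpha)\defeq\int\varphi(\frac{\dd\mu}{\dd\alpha})\dd\alpha$ if $\mu\ll\alpha$, and $+\infty$ otherwise. The choice $p\log p-p+1$ gives the Kullback-Leibler divergence $\KL$. Unless stated otherwise, $\varphi$ is one of
\[
\varphi(p)=\rho\,(p\log p-p+1)\quad\text{(KL case)},\qquad\varphi(p)=\rho\,|p-1|\quad\text{(TV case)},
\]
with $\rho>0$. In both cases $\varphi(0)=\rho$. The \emph{balanced case} corresponds to $\varphi=+\infty$ outside $\{1\}$.

Finally, let $\Ent(\pi|\gamma)\defeq\KL(\pi|\gamma)-m(\gamma)$. If $\kappa>0$ is a function with $\log\kappa$ bounded on the support of $\gamma$, Young's inequality $s\log s-s\geq s\log\kappa-\kappa$ gives, for $\pi\ll\gamma$,
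\begin{equation}\label{eq:young}
\Ent(\pi|\gamma)=\int\log\frac{\dd\pi}{\dd\gamma}\,\dd\pi-m(\pi)\geq\braket{\log\kappa,\pi}-\braket{\kappa,\gamma}.
\end{equation}

\subsection{Balanced regularized Optimal Transport}

For $\mu,\nu\in\PP$, let
\[
\OT_\epsilon(\mu,\nu)\defeq\min_{\pi\in\Pi(\mu,\nu)}\braket{c,\pi}+\epsilon\KL(\pi|\mu\otimes\nu).
\]
Thus $\OT\defeq\OT_0$ is the squared Wasserstein distance. The Sinkhorn divergence is
\[
\Sk_\epsilon(\mu,\nu)\defeq\OT_\epsilon(\mu,\nu)-\tfrac12\OT_\epsilon(\mu,\mu)-\tfrac12\OT_\epsilon(\nu,\nu).
\]
We extend $\OT$ and $\Sk_\epsilon$ by $1$-homogeneity to pairs of measures with equal masses. We use two results of Feydy et al.\ \citep{feydy}.
\begin{itemize}
\item[(F1)] For $\mu\in\PP$, there is a continuous $f$ such that $e^{f/\epsilon}K(e^{f/\epsilon}\mu)=1$ on the support of $\mu$, and $\OT_\epsilon(\mu,\mu)=2\braket{f,\mu}$.
\item[(F2)] If probability measures $\mu_n$ on a fixed compact set converge weakly to $\mu$, then $\Sk_\epsilon(\mu_n,\mu)\to0$.
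\end{itemize}

\subsection{Standard and homogeneous unbalanced models}

For $\alpha,\beta\in\MM$, the unbalanced cost is
\[
\OT_\varphi(\alpha,\beta)\defeq\inf_\pi J_0(\pi),\qquad J_0(\pi)\defeq\braket{c,\pi}+D_\varphi(\pi_1|\alpha)+D_\varphi(\pi_2|\beta).
\]
The plan $\pi=0$ shows that $\OT_\varphi\leq2\rho\,m_a$.

The UROT cost $\OT_{\epsilon,\varphi}$ is obtained by adding $\epsilon\KL(\pi|\alpha\otimes\beta)$ to $J_0$. Its Sinkhorn divergence \citep{sejourne} is
\[
\Sk_{\epsilon,\varphi}(\alpha,\beta)\defeq\OT_{\epsilon,\varphi}(\alpha,\beta)-\tfrac12\OT_{\epsilon,\varphi}(\alpha,\alpha)-\tfrac12\OT_{\epsilon,\varphi}(\beta,\beta)+\tfrac\epsilon2(m(\alpha)-m(\beta))^2 .
\]
The HUROT cost \citep[\S4]{lacombe} is obtained by adding instead $\epsilon$ times
\begin{equation}\label{eq:hurot}
\frac12\KL\Big(\pi\Big|\frac{\alpha\otimes\beta}{m(\alpha)}\Big)+\frac12\KL\Big(\pi\Big|\frac{\alpha\otimes\beta}{m(\beta)}\Big)=\Ent\Big(\pi\Big|\frac{\alpha}{\sqrt{m(\alpha)}}\otimes\frac{\beta}{\sqrt{m(\beta)}}\Big)+m_a .
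\end{equation}
Its Sinkhorn divergence $\SkH$ is defined in the same way, without the last term. It is $1$-homogeneous, and positive when $\alpha\neq\beta$. On probability measures the two models coincide.

\section{Locality and its failure in the homogeneous model}\label{sec:nonlocal}

Let $\tau_v\alpha$ denote the translate of $\alpha$ by $v\in\R^d$.

\begin{definition}
A functional $F$ on $\MM\times\MM$ is \emph{local} if, for all $\alpha,\beta,\alpha',\beta'\in\MM$,
\[
F(\alpha+\tau_v\alpha',\beta+\tau_v\beta')\longrightarrow F(\alpha,\beta)+F(\alpha',\beta')\qquad\text{as }|v|\to\infty.
\]
\end{definition}

In \eqref{eq:hurot}, each cluster feels all the others through the total masses. With $n$ identical clusters, transporting a unit of mass costs an extra $\epsilon\log n$. For large $n$ almost nothing is transported, even between a measure and itself.

\begin{proposition}\label{prop:nonlocal}
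Fix $\epsilon>0$ and $\alpha,\beta\in\PP$. For each $n$, choose points $v_1,\dots,v_n$ at mutual distances at least $1$, and set $\alpha_n=\frac1n\sum_i\tau_{v_i}\alpha$ and $\beta_n=\frac1n\sum_i\tau_{v_i}\beta$. Then
\[
\SkH(\alpha_n,\beta_n)=\Sk_{\epsilon,\varphi}(\alpha_n,\beta_n)\to0 .
\]
Consequently, $\SkH$ is not local, and both $F=\SkH$ and $F=\Sk_{\epsilon,\varphi}$ satisfy
\[
\sup_{\alpha,\beta}\frac{|F(\alpha,\beta)-\OT_\varphi(\alpha,\beta)|}{m_a(\alpha,\beta)}\geq2\rho\qquad\text{for every }\epsilon>0.
\]
\end{proposition}

\begin{proof}
For $s\geq0$, let $\varphi_s\defeq\inf_{p\geq0}(\varphi(p)+sp)$. It equals $\rho(1-e^{-s/\rho})$ or $\min(s,\rho)$, so $\varphi_s\to\rho$ as $s\to\infty$. For a pair $\mu,\nu\in\PP$ we have
\begin{equation}\label{eq:constant_potential}
J_0(\pi)\geq2\varphi_s+\braket{c-2s,\pi}.
\end{equation}
Using \eqref{eq:young} with $\kappa=e^{(2s-c)/\epsilon}$ on one side and $\pi=0$ on the other,
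\[
2\varphi_s+\epsilon-\epsilon e^{2s/\epsilon}\braket{\mu,\nu}_K\leq\OT_{\epsilon,\varphi}(\mu,\nu)\leq2\rho+\epsilon .
\]
For $\mu,\nu\in\{\alpha_n,\beta_n\}$, the separation of the $v_i$ and the decay of $K$ give $\braket{\mu,\nu}_K=O(1/n)$. Letting $n\to\infty$ and then $s\to\infty$, the three costs tend to $2\rho+\epsilon$. This proves the first claim.

If $\SkH$ were local, we could choose the $v_i$ successively so that $\SkH(n\alpha_n,n\beta_n)\geq n\,\SkH(\alpha,\beta)-1$. Homogeneity would then give $\SkH(\alpha,\beta)\leq0$, which is false for $\alpha\neq\beta$.

Finally, take $\alpha=\delta_0$, $\beta=\delta_w$ and $v_i=2iw$, with $|w|\geq1$. By \eqref{eq:constant_potential} with $s=|w|^2/2$, we have $\OT_\varphi(\alpha_n,\beta_n)\geq2\varphi_s$ for all $n$. Let $n\to\infty$ and then $|w|\to\infty$.
\end{proof}

\section{A Local and Homogeneous model}\label{sec:model}

The measure $a=\alpha/\sqrt{m(\alpha)}$ that appears in \eqref{eq:hurot} is the solution of $m(a)\,a=\alpha$. We localize this equation by replacing the total mass of $a$ by the mass seen through the kernel $K$.

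\begin{lemma}\label{lem:root}
For every $\alpha\in\MM$ there is a unique $a_\alpha\in\MM$ such that
\[
(Ka_\alpha)\,a_\alpha=\alpha .
\]
It satisfies $a_{\lambda\alpha}=\sqrt\lambda\,a_\alpha$ and $\|a_\alpha\|_K^2=m(\alpha)$. If $\sigma$ is a positive bounded function, then
\begin{equation}\label{eq:hellinger}
\|a_\alpha-a_{\sigma\alpha}\|_K^2\leq\int(1-\sqrt\sigma)^2\dd\alpha .
\end{equation}
\end{lemma}

\begin{proof}
The case $\alpha=0$ is trivial. Otherwise, existence follows from (F1) and scaling. Let $a,a'$ be solutions for $\alpha$ and $\sigma\alpha$, and let $\psi=Ka$ and $\psi'=Ka'$, which are positive and continuous. Then
\[
\|a-a'\|_K^2=\int(\psi-\psi')\Big(\frac1\psi-\frac\sigma{\psi'}\Big)\dd\alpha=\int\Big(1+\sigma-\frac{\psi'}\psi-\frac{\sigma\psi}{\psi'}\Big)\dd\alpha\leq\int(1-\sqrt\sigma)^2\dd\alpha .
\]
Taking $\sigma=1$ gives uniqueness. The two identities follow from the equation.
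\end{proof}

We write $\psi_\alpha\defeq Ka_\alpha$, so that $a_\alpha=\alpha/\psi_\alpha$ when $\alpha\neq0$. For probability measures, $a_\alpha$ is the familiar symmetric Sinkhorn scaling, which is central in \citep{feydy,janati,lavenant}. What we propose is to take this \emph{balanced} object as the reference measure of the \emph{unbalanced} problem.

\begin{definition}
For $\alpha,\beta\in\MM$, let $R(\pi|\alpha,\beta)\defeq\Ent(\pi|a_\alpha\otimes a_\beta)+m_a(\alpha,\beta)$. The \emph{local Sinkhorn divergence} is
\[
\SkL(\alpha,\beta)\defeq\inf_\pi J_\epsilon(\pi),\qquad J_\epsilon(\pi)\defeq J_0(\pi)+\epsilon R(\pi|\alpha,\beta).
\]
\end{definition}

\paragraph{Interpretation.} No self-transport term is subtracted, because the reference measure already does the debiasing. Indeed, since $\|a_\alpha\|_K^2=m(\alpha)$,
\begin{equation}\label{eq:energy}
\EE(\pi|\alpha,\beta)\defeq\braket{c,\pi}+\epsilon R(\pi|\alpha,\beta)=\epsilon\KL\big(\pi\,\big|\,K\cdot(a_\alpha\otimes a_\beta)\big)+\frac\epsilon2\|a_\alpha-a_\beta\|_K^2\geq0 .
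\end{equation}
In particular, the problem has the form handled by the scaling algorithm of \citep{chizat2018}, with kernel $K/(\psi_\alpha\otimes\psi_\beta)$ with respect to $\alpha\otimes\beta$. As for the usual Sinkhorn divergences, one evaluation requires two symmetric scaling problems and one non-symmetric one.

The next lemma links the model to the balanced Sinkhorn divergence.

\begin{lemma}\label{lem:reduction}
Let $\alpha,\beta,\mu,\nu\in\MM$ with $m(\mu)=m(\nu)$. Then
\begin{equation}\label{eq:reduction}
\Sk_\epsilon(\mu,\nu)\leq\inf_{\pi\in\Pi(\mu,\nu)}\EE(\pi|\alpha,\beta)\leq\Sk_\epsilon(\mu,\nu)+\epsilon\KL(\mu|\alpha)+\epsilon\KL(\nu|\beta).
\end{equation}
In particular, $\SkL=\Sk_\epsilon$ in the balanced case.
\end{lemma}

\begin{proof}
The case $\mu=\nu=0$ is immediate, so by homogeneity we take $\mu,\nu\in\PP$. If $\EE(\pi|\alpha,\beta)$ is finite, so are $\KL(\mu|\alpha)$ and $\KL(\nu|\beta)$, by the data processing inequality. We may therefore assume that these two quantities are finite.

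By (F1), $\OT_\epsilon(\mu,\mu)=-2\epsilon\braket{\log\psi_\mu,\mu}$. Hence, for $\pi\in\Pi(\mu,\nu)$,
\[
\EE(\pi|\mu,\nu)=\braket{c,\pi}+\epsilon\KL(\pi|\mu\otimes\nu)-\tfrac12\OT_\epsilon(\mu,\mu)-\tfrac12\OT_\epsilon(\nu,\nu),
\]
whose minimum is $\Sk_\epsilon(\mu,\nu)$. Changing the reference measure gives
\begin{equation}\label{eq:chain}
\EE(\pi|\alpha,\beta)=\EE(\pi|\mu,\nu)+\epsilon B(\mu|\alpha)+\epsilon B(\nu|\beta),
\end{equation}
where
\[
B(\mu|\alpha)\defeq\int\log\frac{\dd\mu}{\dd\alpha}\,\dd\mu+\int\log\frac{\psi_\alpha}{\psi_\mu}\,\dd\mu+\frac{m(\alpha)-m(\mu)}2 .
\]
It remains to check that $0\leq B(\mu|\alpha)\leq\KL(\mu|\alpha)$. Apply \eqref{eq:chain} with $\nu=\mu$, $\beta=\alpha$ and $\pi=K\cdot(a_\mu\otimes a_\mu)$. By \eqref{eq:energy}, the left-hand side is non-negative and $\EE(\pi|\mu,\mu)=0$, so $B\geq0$. The upper bound follows from $\log s\leq s-1$:
\[
\int\log\frac{\psi_\alpha}{\psi_\mu}\,\dd\mu\leq\braket{a_\alpha,a_\mu}_K-m(\mu)\leq\frac{m(\alpha)-m(\mu)}2.\qedhere
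\]
\end{proof}

\begin{proposition}[Properties of the local model]\label{prop:properties}~
\begin{enumerate}
\item $\SkL$ is $1$-homogeneous. If $\pi$ is optimal for $(\alpha,\beta)$, then $\lambda\pi$ is optimal for $(\lambda\alpha,\lambda\beta)$.
\item $\SkL(\alpha,\beta)\geq\frac\epsilon2\|a_\alpha-a_\beta\|_K^2$, and $\SkL(\alpha,\beta)=0$ if and only if $\alpha=\beta$.
\item For measures on a fixed compact set, $\SkL(\alpha_n,\alpha)\to0$ if and only if $\alpha_n\to\alpha$ weakly.
\item $\SkL$ is local.
\end{enumerate}
\end{proposition}

\begin{proof}
1. This follows from $a_{\lambda\alpha}\otimes a_{\lambda\beta}=\lambda\,a_\alpha\otimes a_\beta$.

2. The inequality, which is analogous to those of \citep{sejourne,lacombe}, follows from \eqref{eq:energy}. If $a_\alpha=a_\beta$ then $\alpha=\beta$. Conversely, if $\alpha=\beta$, the plan $K\cdot(a_\alpha\otimes a_\alpha)$ has both marginals equal to $\alpha$, and $J_\epsilon$ vanishes on it.

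3. If $\SkL(\alpha_n,\alpha)\to0$, then $\|a_{\alpha_n}-a_\alpha\|_K\to0$, so $\psi_{\alpha_n}\to\psi_\alpha$ uniformly. The masses of the $a_{\alpha_n}$ are bounded, since $K$ is bounded below on compact sets. Any weak limit point $a$ satisfies $Ka=\psi_\alpha$, hence equals $a_\alpha$. Thus $\alpha_n=\psi_{\alpha_n}a_{\alpha_n}\to\alpha$. For the converse, take $\pi=0$ if $\alpha=0$. Otherwise, set $\lambda_n=m(\alpha)/m(\alpha_n)\to1$, and apply \eqref{eq:reduction} and (F2) to the marginals $(\lambda_n\alpha_n,\alpha)$.

4. See Appendix~\ref{sec:appendix}.
\end{proof}

\begin{remark}
In the KL case, our normalization is the only one for which comparing a measure with itself neither creates nor destroys mass. Precisely, let $\beta=\alpha$, let $b\in\MM$ have a bounded density with respect to $\alpha$, and suppose that some $\pi\in\Pi(\alpha,\alpha)$ minimizes $J_0+\epsilon\Ent(\cdot|b\otimes b)$. Set $\gamma=K\cdot(b\otimes b)$. Along $\pi^s=(1-s)\pi+s\gamma$, the marginal penalties are $O(s^2)$, while $\KL(\pi^s|\gamma)\leq(1-s)\KL(\pi|\gamma)$. Optimality forces $\pi=\gamma$. Hence $(Kb)\,b=\alpha$, that is, $b=a_\alpha$.
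\end{remark}

\section{The worst-case error}\label{sec:error}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Consider the KL or the TV case. Let $\epsilon,\rho>0$, let $\alpha,\beta\in\MM$ be not both zero, and set
\[
\ell\defeq\log\Big(1+\frac{\OT_\varphi(\alpha,\beta)}{\epsilon\,m_a}\Big)\leq\log\Big(1+\frac{2\rho}\epsilon\Big).
\]
Then
\begin{equation}\label{eq:main}
-\frac d4\,\ell-C\ \leq\ \frac{\SkL(\alpha,\beta)-\OT_\varphi(\alpha,\beta)}{\epsilon\,m_a}\ \leq\ \frac d8\,\ell+C .
\end{equation}
For fixed $\rho$ and $\epsilon\to0$, the infimum and the supremum of the middle term over $(\alpha,\beta)$ are equivalent to $-\frac d4\log\frac1\epsilon$ and $\frac d8\log\frac1\epsilon$, respectively.
\end{theorem}

Through Lemma~\ref{lem:reduction}, this rests on the following statement about the classical Sinkhorn divergence.

\begin{theorem}\label{thm:balanced}
For all $\mu,\nu\in\PP$, $\epsilon>0$ and $t\in(0,1]$,
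\begin{equation}\label{eq:balanced}
(1-t)\,\OT(\mu,\nu)-\epsilon\Big(\frac d4\log\frac1t+C\Big)\leq\Sk_\epsilon(\mu,\nu)\leq(1+t)\,\OT(\mu,\nu)+\epsilon\Big(\frac d8\log\frac1t+C\Big).
\end{equation}
Neither $\frac d4$ nor $\frac d8$ can be replaced by a smaller number.
\end{theorem}

We prove \eqref{eq:balanced} in Sections~\ref{subsec:prelim}--\ref{subsec:upper}, deduce \eqref{eq:main} in Section~\ref{subsec:unbalanced}, and establish sharpness in Section~\ref{subsec:sharp}.

\subsection{Entropy and Minty coordinates}\label{subsec:prelim}

By rescaling space, it suffices to prove \eqref{eq:balanced} for $\epsilon=1$. Write $H$ for the Shannon entropy, $h$ for the differential entropy and $\MI$ for the mutual information. Then $\OT_1(\mu,\nu)$ is the minimum of $\E|X-Y|^2+\MI(X;Y)$ over couplings of $X\sim\mu$ and $Y\sim\nu$. Let $\bar X\defeq\lfloor X\rfloor\in\Z^d$ be the coordinatewise integer part.

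Let $N$ take finitely many values in $\Z^d$, and let $G\in\R^d$ be a function of a random variable $S$. Gibbs' inequality, with weights proportional to $e^{-|n-G|^2/8}$ for $n\in\Z^d$, gives
\begin{equation}\label{eq:gibbs}
H(N|S)\leq\tfrac18\E|N-G|^2+C .
\end{equation}

\begin{lemma}\label{lem:self}
If $X\sim\mu\in\PP$, then $|\OT_1(\mu,\mu)-H(\bar X)|\leq C$.
\end{lemma}

\begin{proof}
If $X'$ is a conditionally independent copy of $X$ given $\bar X$, then $|X-X'|^2\leq d$ and $\MI(X;X')\leq H(\bar X)$. Conversely, for any coupling, \eqref{eq:gibbs} gives $\MI(X;X')\geq H(\bar X)-H(\bar X|X')\geq H(\bar X)-\E|X-X'|^2-C$.
\end{proof}

Fix $\mu,\nu\in\PP$ and write $\OT=\OT(\mu,\nu)$. An optimal plan is concentrated on the graph of $\partial u$ for some convex function $u$ \citep[Thm.~2.12]{villani}. Since the supports are compact, $u$ can be taken finite on $\R^d$. After adding to $u$ the squared distance to a ball containing the support of $\mu$, its Legendre transform $u^*$ is finite as well.

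Every $z\in\R^d$ decomposes uniquely as $z=p(z)+q(z)$ with $q(z)\in\partial u(p(z))$. Here $p$ and $q$ are the proximal maps of $u$ and $u^*$, which are $1$-Lipschitz. Adding the subgradient inequalities for $u$ at $p(x+y)$ and for $u^*$ at $q(x+y)$ yields
\begin{equation}\label{eq:minty}
u(x)+u^*(y)-x\cdot y\geq|x-p(x+y)|^2 .
\end{equation}
This inequality appears in \citep{carlier}. The use of the variable $x+y$, known as Minty's trick, is also a key step in \citep{cpt,eckstein,malamut}.

\subsection{The lower bound}\label{subsec:lower}

Let $(X,Y)$ be any coupling of $\mu$ and $\nu$. By \eqref{eq:minty},
\[
\Delta\defeq\E|X-Y|^2-\OT=2\,\E\big[u(X)+u^*(Y)-X\cdot Y\big]\geq2\,\E|X-p(X+Y)|^2 .
\]
Moreover,
\begin{equation}\label{eq:mi}
\MI(X;Y)\geq\MI(\bar X;\bar Y)=\tfrac12\big(H(\bar X)+H(\bar Y)\big)-\tfrac12\big(H(\bar X|\bar Y)+H(\bar Y|\bar X)\big).
\end{equation}
Bounding the two conditional entropies separately would only give the constant $\frac d2$, so we bound their sum. Let $L=\lceil t^{-1/2}\rceil$ and $Q=\lfloor(\bar X+\bar Y)/L\rfloor$. Then
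\begin{align*}
H(\bar X|\bar Y)+H(\bar Y|\bar X)&\leq H(Q|\bar Y)+H(Q|\bar X)+H(\bar X|\bar Y,Q)+H(\bar Y|Q)\\
&=H(Q|\bar Y)+H(Q|\bar X)+H(\bar X+\bar Y|Q)+H(\bar X|\bar X+\bar Y),
\end{align*}
because the last two terms of each line add up to $H(\bar X,\bar Y|Q)$. We estimate the terms in turn.
\begin{itemize}
\item Since $|Q-2\bar Y/L|\leq|X-Y|/L+2\sqrt d$, \eqref{eq:gibbs} gives $H(Q|\bar Y)\leq(\OT+\Delta)/(4L^2)+C$. The same bound holds for $H(Q|\bar X)$.
\item Given $Q$, the vector $\bar X+\bar Y$ takes at most $L^d$ values, so $H(\bar X+\bar Y|Q)\leq d\log L$.
\item Since $|\bar X-p(\bar X+\bar Y)|\leq|X-p(X+Y)|+3\sqrt d$, \eqref{eq:gibbs} gives $H(\bar X|\bar X+\bar Y)\leq\Delta/8+C$.
\end{itemize}
Inserting these estimates in \eqref{eq:mi},
\[
\E|X-Y|^2+\MI(X;Y)-\frac{H(\bar X)+H(\bar Y)}2\geq\OT+\Delta-\frac{\OT+\Delta}{4L^2}-\frac\Delta{16}-\frac d2\log L-C .
\]
As $t^{-1/2}\leq L\leq2t^{-1/2}$ and $\Delta\geq0$, the right-hand side is at least $(1-t)\OT-\frac d4\log\frac1t-C$. Minimizing over couplings and using Lemma~\ref{lem:self} proves the first inequality in \eqref{eq:balanced}.

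\subsection{The upper bound}\label{subsec:upper}

We blur an optimal plan in the variable $x+y$, using ellipsoids adapted to the local shape of $u$. The construction can be carried out with either $u$ or $u^*$, and we will see that the two versions cannot both be expensive. Since $u$ need not be smooth, we measure its shape by the covariances of an exponential family, a device borrowed from the entropic barrier of Bubeck and Eldan \citep{bubeck}. We need the following standard properties of log-concave measures, proved in Appendix~\ref{sec:appendix} for completeness.

\begin{lemma}\label{lem:logconcave}
There exist $A\geq1$ and $r\in(0,1]$, depending only on $d$, with the following property. Let $V:\R^d\to\R$ be convex and coercive. Let $M_w,\Sigma_w$ be the mean and covariance of the probability density proportional to $e^{w\cdot\xi-V(\xi)}$, when it exists.
\begin{enumerate}
\item If $V(\xi)\leq\min V+1$, then $|\Sigma_0^{-1/2}(\xi-M_0)|\leq A$.
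\item If $|\Sigma_0^{1/2}w|\leq r$, then the density exists, $\frac12\Sigma_0\preceq\Sigma_w\preceq2\Sigma_0$, and $|\Sigma_0^{-1/2}(M_w-M_0)|\leq1$.
\end{enumerate}
\end{lemma}

For $z\in\R^d$, set
\[
V_z(\xi)\defeq u(\xi)+\tfrac12|\xi|^2-z\cdot\xi,\qquad V'_z(\eta)\defeq u^*(\eta)+\tfrac12|\eta|^2-z\cdot\eta .
\]
These functions are minimal at $p(z)$ and $q(z)$, respectively. Let $M(z)$ and $\Sigma(z)$ be the mean and covariance of the density proportional to $e^{-V_z}$, and let $\Sigma'(z)$ be the covariance associated with $V'_z$. The maps $M$ and $\Sigma$ are the gradient and the Hessian of the smooth convex function $z\mapsto\log\int e^{-V_z}$. Since $V_z$ is $1$-strongly convex, $\Sigma(z)\preceq\Id$ by the Brascamp-Lieb inequality \citep{brascamp}.

\begin{lemma}\label{lem:complement}
For all $z\in\R^d$ and $s>0$, we have $\det(\Sigma(z)+s\Id)\det(\Sigma'(z)+s\Id)\geq s^d/C$.
\end{lemma}

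\begin{proof}
We have the identity
\[
V_z(\xi)+V'_z(\eta)=\big[u(\xi)+u^*(\eta)-\xi\cdot\eta\big]+\tfrac12|\xi+\eta-z|^2-\tfrac12|z|^2 .
\]
Let $e$ be a unit vector. At $(p(z+e),q(z+e))$, this sum exceeds its minimum by exactly $\frac12$, so each of its two terms exceeds its own minimum by at most $\frac12$. By the first part of Lemma~\ref{lem:logconcave},
\[
1=e\cdot\big(p(z+e)-p(z)\big)+e\cdot\big(q(z+e)-q(z)\big)\leq2A\big(|\Sigma(z)^{1/2}e|+|\Sigma'(z)^{1/2}e|\big).
\]
Hence $\Sigma(z)+\Sigma'(z)\succeq\Id/(8A^2)$. For positive semi-definite matrices $P,P'$, one has $\det(\Id+P)\det(\Id+P')\geq\det(\Id+P+P')$. Applying this to $\Sigma(z)/s$ and $\Sigma'(z)/s$ bounds the product in the statement from below by $s^d\det(\Sigma(z)+\Sigma'(z))$.
\end{proof}

Now let $(X,Y)$ follow the optimal plan and set $Z=X+Y$, so that $X=p(Z)$ and $Y=q(Z)$.

\begin{lemma}\label{lem:blur}
For $s\in(0,\frac14]$,
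\[
\OT_1(\mu,\nu)\leq(1+2s^2)\,\OT+H(\bar X)-\tfrac12\,\E\log\det(\Sigma(Z)+s\Id)+C .
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be uniform in the unit ball and independent of $Z$, and set
\[
U\defeq Z+r\,(\Sigma(Z)+s\Id)^{-1/2}\zeta .
\]
Then $|\Sigma(Z)^{1/2}(U-Z)|\leq r$. Since $X$ minimizes $V_Z$, Lemma~\ref{lem:logconcave} gives
\begin{equation}\label{eq:stable}
\tfrac12\Sigma(Z)\preceq\Sigma(U)\preceq2\Sigma(Z),\qquad|\Sigma(Z)^{-1/2}(X-M(U))|\leq A+1 .
\end{equation}
Let $(\tilde X,\tilde Y,\tilde Z)$ be a conditionally independent copy of $(X,Y,Z)$ given $U$. We use $(X,\tilde Y)$ as a competitor in $\OT_1(\mu,\nu)$.

\emph{Transport cost.} By \eqref{eq:stable}, the vectors $\Sigma(U)^{1/2}(Z-U)$ and $\Sigma(U)^{-1/2}(X-M(U))$ have norm at most $C$. The same holds with $\tilde Z$ and $\tilde X$. Therefore
\[
(X-\tilde X)\cdot(Y-\tilde Y)\leq(X-\tilde X)\cdot(Z-\tilde Z)\leq|\Sigma(U)^{-1/2}(X-\tilde X)|\,|\Sigma(U)^{1/2}(Z-\tilde Z)|\leq C .
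\]
As the two copies are exchangeable,
\begin{equation}\label{eq:blur_cost}
\E|X-\tilde Y|^2=\OT+\E\big[(X-\tilde X)\cdot(Y-\tilde Y)\big]\leq\OT+C .
\end{equation}

\emph{Mutual information.} Define $\Theta(z)\defeq(1-2s)M(z)+sz$. It is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\R^d$. By data processing, and since $\bar X$ is a function of $Z$,
\begin{equation}\label{eq:blur_info}
\MI(X;\tilde Y)\leq\MI(Z;\Theta(U))\leq H(\bar X)+h(\Theta(U)|\bar X)-h(\Theta(U)|Z).
\end{equation}
The differential entropies are finite: $Z$ ranges in a compact set, so $\Theta(U)$ is bounded and has bounded conditional densities.

For the first one, write
\[
\Theta(U)-X=(1-2s)(M(U)-X)+s(U-Z)+s(Y-X).
\]
We have $|M(U)-X|\leq A+1$ by \eqref{eq:stable} and $\Sigma\preceq\Id$, and $s|U-Z|\leq1$. Hence $|\Theta(U)-\bar X|\leq s|X-Y|+C$. Comparing with a Gaussian density centered at $\bar X$,
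\[
h(\Theta(U)|\bar X)\leq\E|\Theta(U)-\bar X|^2+C\leq2s^2\,\OT+C .
\]
For the second one, $U$ is uniform on an ellipsoid given $Z$, so $h(U|Z)\geq-\frac12\E\log\det(\Sigma(Z)+s\Id)-C$. By \eqref{eq:stable}, $D\Theta(U)=(1-2s)\Sigma(U)+s\Id\succeq\frac14(\Sigma(Z)+s\Id)$. Thus
\[
h(\Theta(U)|Z)=h(U|Z)+\E\log\det D\Theta(U)\geq\tfrac12\,\E\log\det(\Sigma(Z)+s\Id)-C .
\]
Insert both bounds in \eqref{eq:blur_info} and add \eqref{eq:blur_cost}.
\end{proof}

Exchanging $(\mu,u)$ and $(\nu,u^*)$ leaves $Z$ unchanged, so Lemma~\ref{lem:blur} also holds with $\bar Y,\Sigma'$ in place of $\bar X,\Sigma$. Averaging the two inequalities and using Lemmas~\ref{lem:self} and~\ref{lem:complement}, we obtain
\[
\Sk_1(\mu,\nu)\leq(1+2s^2)\,\OT+\frac d4\log\frac1s+C .
\]
The choice $s=\sqrt t/4$ proves the second inequality in \eqref{eq:balanced}.

\subsection{From the balanced to the unbalanced case}\label{subsec:unbalanced}

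We return to a general $\epsilon>0$. To preserve the constants, we need to know that the transported mass can be taken to be at most $m_a$.

\begin{lemma}\label{lem:mass}~
\begin{enumerate}
\item $\OT_\varphi(\alpha,\beta)$ is the infimum of $J_0$ over the plans such that $m(\pi)\leq m_a$, $\rho\KL(\pi_1|\alpha)\leq D_\varphi(\pi_1|\alpha)$ and $\rho\KL(\pi_2|\beta)\leq D_\varphi(\pi_2|\beta)$.
\item The infimum of $J_\epsilon$ over the plans with $m(\pi)\leq m_a$ is at most $\SkL(\alpha,\beta)+\epsilon m_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{KL case.} We treat both claims at once by allowing $\epsilon\geq0$. If $\pi\neq0$ and $J_\epsilon(\pi)<\infty$, there is $b\in\R$ such that, for all $\lambda>0$,
\[
J_\epsilon(\lambda\pi)=\lambda b+(2\rho+\epsilon)\big[m(\pi)(\lambda\log\lambda-\lambda)+m_a\big].
\]
At the minimizing $\lambda$, this equals $(2\rho+\epsilon)(m_a-m(\lambda\pi))$. Since $J_\epsilon\geq0$, we get $m(\lambda\pi)\leq m_a$.

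\emph{TV case.} Given $\pi$ with finite penalties, divide it by $\max(1,\frac{\dd\pi_1}{\dd\alpha}(x))$. If this removes a mass $\delta$, the first penalty decreases by $\rho\delta$ and the second one increases by at most $\rho\delta$. Repeat the operation in the variable $y$. We obtain $\pi'\leq\pi$ with $\pi'_1\leq\alpha$, $\pi'_2\leq\beta$ and no larger total penalty. The first claim follows, because $p\log p-p+1\leq1-p$ on $[0,1]$. For the second one, the superadditivity of $s\mapsto s\log s$ and \eqref{eq:energy} give
\[
\EE(\pi|\alpha,\beta)\geq\EE(\pi'|\alpha,\beta)+\EE(\pi-\pi'|\alpha,\beta)-\epsilon m_a\geq\EE(\pi'|\alpha,\beta)-\epsilon m_a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
Let $T=\OT_\varphi(\alpha,\beta)$ and $t=e^{-\ell}$, so that $tT\leq\epsilon m_a$. Write $D(\pi)$ for the sum of the two marginal penalties. If $m(\pi)\leq m_a$, then \eqref{eq:reduction} and \eqref{eq:balanced} give
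\[
J_\epsilon(\pi)\geq\Sk_\epsilon(\pi_1,\pi_2)+D(\pi)\geq(1-t)\big(\OT(\pi_1,\pi_2)+D(\pi)\big)-\epsilon m_a\big(\tfrac d4\ell+C\big).
\]
Since $\OT(\pi_1,\pi_2)+D(\pi)\geq T$, the lower bound follows from the second part of Lemma~\ref{lem:mass}.

If $\pi$ is as in the first part of that lemma, the other halves of \eqref{eq:reduction} and \eqref{eq:balanced} give
\[
\SkL(\alpha,\beta)\leq\Sk_\epsilon(\pi_1,\pi_2)+\big(1+\tfrac\epsilon\rho\big)D(\pi)\leq\big(1+t+\tfrac\epsilon\rho\big)J_0(\pi)+\epsilon m_a\big(\tfrac d8\ell+C\big).
\]
Take the infimum over $\pi$, and use $tT\leq\epsilon m_a$ and $T\leq2\rho\,m_a$.
\end{proof}

\subsection{Sharpness of the constants}\label{subsec:sharp}

We treat the balanced, KL and TV cases together, with $\rho$ fixed and $\epsilon\to0$. Each example consists of $\mu,\nu\in\PP$, a plan $\gamma\in\Pi(\mu,\nu)$, and functions $f,g$ that are uniformly $o(1)$ on the supports of $\mu$ and $\nu$, respectively. They are chosen so that $G\defeq c-f\oplus g$ is non-negative on the product of the supports and vanishes $\gamma$-almost everywhere.

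Set $(\alpha,\beta)=(e^{f/\rho}\mu,e^{g/\rho}\nu)$ in the KL case, and $(\alpha,\beta)=(\mu,\nu)$ otherwise. For small $\epsilon$, we then have $-f\in\partial\varphi(\frac{\dd\mu}{\dd\alpha})$ and $-g\in\partial\varphi(\frac{\dd\nu}{\dd\beta})$. By convexity of $\varphi$,
\begin{equation}\label{eq:gap}
J_0(\pi)\geq J_0(\gamma)+\braket{G,\pi}\qquad\text{for every plan }\pi .
\end{equation}
Hence $T\defeq\OT_\varphi(\alpha,\beta)=J_0(\gamma)=o(1)$. Also $m_a\to1$.

\paragraph{Underestimation.} Let $n=\lfloor\epsilon^{-1/2}/\log\frac1\epsilon\rfloor$. Take $\mu=\delta_0$, $\nu$ uniform on $[0,n\sqrt\epsilon]^d$, $\gamma=\mu\otimes\nu$, $f=0$ and $g(y)=|y|^2$. By Lemma~\ref{lem:self} and rescaling,
\[
\Sk_\epsilon(\mu,\nu)=\braket{c,\gamma}-\tfrac12\OT_\epsilon(\nu,\nu)\leq\braket{c,\gamma}-\tfrac d2\,\epsilon\log n+C\epsilon .
\]
Then \eqref{eq:reduction} gives
\[
\SkL(\alpha,\beta)\leq T-\tfrac d2\,\epsilon\log n+O(\epsilon)=T-\big(\tfrac d4-o(1)\big)\,\epsilon\log\tfrac1\epsilon .
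\]

\paragraph{Overestimation.} Here $\mu$ is a grid so small that self-transport sees it as a single point, while the transport to a much larger grid $\nu$ has to resolve all its atoms. Let $n=\lfloor\epsilon^{-1/4}/\log\frac1\epsilon\rfloor$. For $j\in\{0,\dots,n-1\}^d$, set
\[
x_j=\sqrt\epsilon\,j/n,\qquad y_j=\sqrt\epsilon\,nj .
\]
Let $\mu$, $\nu$ and $\gamma$ be uniform on the $x_j$, the $y_j$ and the $(x_j,y_j)$, respectively. Take $f(x)=(1-n^2)|x|^2$ and $g(y)=(1-n^{-2})|y|^2$. These are bounded by $d\epsilon n^4=o(1)$ on the supports, and $G(x_i,y_j)=\epsilon|i-j|^2$.

On the support of $\alpha$ we have $K\geq e^{-d}$, so $\psi_\alpha\geq e^{-d}m(a_\alpha)\geq e^{-d}\sqrt{m(\alpha)}$ there. Thus $a_\alpha(\{x_i\})\leq Cn^{-d}$ for small $\epsilon$. Moreover, $a_\beta(\{y_j\})^2\leq\beta(\{y_j\})\leq Cn^{-d}$. It follows that $\kappa\defeq n^{d/2}e^{-G/\epsilon}$ satisfies $\braket{\kappa,a_\alpha\otimes a_\beta}\leq C$. By \eqref{eq:young} and \eqref{eq:gap},
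\[
J_\epsilon(\pi)\geq T+\tfrac d2\,m(\pi)\,\epsilon\log n-C\epsilon\qquad\text{for every plan }\pi .
\]
Choose $\pi$ with $J_\epsilon(\pi)\leq\SkL(\alpha,\beta)+\epsilon$. In the balanced case, $m(\pi)=1$. In the other cases, Jensen's inequality, \eqref{eq:energy} and \eqref{eq:main} give $m(\alpha)\,\varphi(m(\pi)/m(\alpha))\leq J_\epsilon(\pi)=o(1)$, so $m(\pi)\to1$. Therefore
\[
\SkL(\alpha,\beta)\geq T+\big(\tfrac d8-o(1)\big)\,\epsilon\log\tfrac1\epsilon .
\]
This completes the proof of Theorem~\ref{thm:main}. Testing \eqref{eq:balanced} with $t=\epsilon$ on the two balanced examples completes the proof of Theorem~\ref{thm:balanced}.

\section{Application to Optimal Transport with boundary}\label{sec:boundary}

\subsection{Definition and main result}

Let $\Omega\subsetneq\R^d$ be a non-empty open set, for instance the half-plane in which persistence diagrams live. Let $\cdiag(x)\defeq\dist(x,\partial\Omega)^2$, $\Pers_p(\alpha)\defeq\braket{\cdiag^{p/2},\alpha}$ and $\Pers\defeq\Pers_2$. In this section, $\alpha$ and $\beta$ are Radon measures on $\Omega$ with bounded support and finite $\Pers$. Their masses may be infinite.

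In the model of Figalli and Gigli \citep{figalli}, unmatched mass is exchanged with the boundary. Following \citep[\S5.2]{lacombe}, its cost can be written
\[
\FG(\alpha,\beta)=\inf_{\pi_1\leq\alpha,\ \pi_2\leq\beta}F(\pi),\qquad F(\pi)\defeq\Pers(\alpha)+\Pers(\beta)+\braket{c-\cdiag\oplus\cdiag,\pi},
\]
where $\pi$ may have infinite mass.

Lacombe regularizes this problem by applying \eqref{eq:hurot} to the finite measures $\cdiag\alpha$ and $\cdiag\beta$. We keep his idea of downweighting the points near the boundary, but only in a layer of width of order $\sqrt\epsilon$. Set
\[
\theta\defeq\min\Big(1,\frac{2\cdiag}\epsilon\Big),\qquad\cdiag^\epsilon\defeq\cdiag-\frac\epsilon2\,\theta=\Big(\cdiag-\frac\epsilon2\Big)_+ .
\]
Then $\theta\alpha,\theta\beta\in\MM$.

\begin{definition}
The local regularized cost with boundary is
\[
\FG^{[L]}_\epsilon(\alpha,\beta)\defeq\inf_\pi\ \braket{c,\pi}+\braket{\cdiag^\epsilon,\alpha-\pi_1}+\braket{\cdiag^\epsilon,\beta-\pi_2}+\epsilon R(\pi|\theta\alpha,\theta\beta),
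\]
where $\pi$ ranges over the finite plans with $\pi_1\leq\alpha$ and $\pi_2\leq\beta$.
\end{definition}

\begin{theorem}\label{thm:boundary}
The functional $\FG^{[L]}_\epsilon$ is $1$-homogeneous and non-negative, and vanishes if and only if $\alpha=\beta$. It satisfies $\FG^{[L]}_\epsilon(\alpha,0)=\Pers(\alpha)$ and
\begin{equation}\label{eq:boundary}
\big|\FG^{[L]}_\epsilon(\alpha,\beta)-\FG(\alpha,\beta)\big|\leq C\epsilon\int_\Omega\log\Big(1+\frac{\cdiag}\epsilon\Big)\dd(\alpha+\beta).
\end{equation}
In particular, the error tends to $0$ with $\epsilon$, and for $0<p<2$ it is at most
\[
\frac Cp\,\epsilon^{1-p/2}\big(\Pers_p(\alpha)+\Pers_p(\beta)\big).
\]
\end{theorem}

The constant does not depend on $\Omega$, and no regularity of $\partial\Omega$ is needed.

\subsection{Proof of Theorem~\ref{thm:boundary}}

We use a variant of the upper bound in Theorem~\ref{thm:balanced} in which the logarithm is inside the integral. Its proof is in Appendix~\ref{sec:appendix}.

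\begin{lemma}\label{lem:pointwise}
Every plan $\gamma$ satisfies $\Sk_1(\gamma_1,\gamma_2)\leq\braket{c,\gamma}+C\braket{\log(2+c),\gamma}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Homogeneity is clear. If $\beta=0$, the only plan is $0$, and its cost is $\braket{\cdiag^\epsilon+\frac\epsilon2\theta,\alpha}=\Pers(\alpha)$. By \eqref{eq:energy}, $\FG^{[L]}_\epsilon\geq\frac\epsilon2\|a_{\theta\alpha}-a_{\theta\beta}\|_K^2$, which is positive for $\alpha\neq\beta$ since $\theta>0$ on $\Omega$. If $\alpha=\beta$, the plan $K\cdot(a_{\theta\alpha}\otimes a_{\theta\alpha})$ has marginals $\theta\alpha$. Its cost is zero because $(1-\theta)\cdiag^\epsilon=0$.

The last two claims follow from \eqref{eq:boundary}, by dominated convergence and by $\log(1+s)\leq\frac2ps^{p/2}$.

To prove \eqref{eq:boundary}, rescale space so that $\epsilon=1$. Set $\omega\defeq\log(1+\cdiag)$ and $\Lambda\defeq\braket{\omega,\alpha+\beta}$. Since $\theta\leq3\omega$, we have $m(\theta\alpha)+m(\theta\beta)\leq3\Lambda$. Replacing $\cdiag^\epsilon$ by $\cdiag$ thus changes the objective by at most $C\Lambda$, so it suffices to estimate the infimum of $F(\pi)+R(\pi|\theta\alpha,\theta\beta)$. Note that $\braket{\omega\oplus\omega,\pi}\leq\Lambda$ for every admissible $\pi$.

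\emph{Lower bound.} Let $w\defeq(c-\cdiag\oplus\cdiag)_+$ and $\kappa\defeq\exp(-w-d\,(\omega\oplus\omega))$. From
\[
1+c(x,y)\leq(1+\cdiag(x))(1+\cdiag(y))(1+w(x,y))
\]
we get $\kappa\leq C(1+c)^{-d}$. Let $(Q_i)_{i\in\Z^d}$ be the half-open unit cubes. Every $a\in\MM$ satisfies $\sum_ia(Q_i)^2\leq e^d\|a\|_K^2$. Since $(1+|i|^2)^{-d}$ is summable over $\Z^d$, Young's convolution inequality gives
\[
\braket{\kappa,a_{\theta\alpha}\otimes a_{\theta\beta}}\leq C\sum_{i,j}\frac{a_{\theta\alpha}(Q_i)\,a_{\theta\beta}(Q_j)}{(1+|i-j|^2)^d}\leq C\sqrt{m(\theta\alpha)\,m(\theta\beta)}\leq C\Lambda .
\]
By \eqref{eq:young}, every finite admissible $\pi$ therefore satisfies
\[
F(\pi)+R(\pi|\theta\alpha,\theta\beta)\geq F(\pi)-\braket{w,\pi}-C\Lambda=F(\pi|_{\{w=0\}})-C\Lambda\geq\FG(\alpha,\beta)-C\Lambda .
\]

\emph{Upper bound.} Let $\pi$ be admissible for $\FG$, and let $\gamma$ be its restriction to
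\[
\Gamma\defeq\{(x,y):\ w(x,y)=0,\ \cdiag(x)\cdiag(y)\geq1\}.
\]
The distance to $\partial\Omega$ is $1$-Lipschitz, so $\cdiag(x)+\cdiag(y)-c(x,y)\leq2\sqrt{\cdiag(x)\cdiag(y)}$. When $\cdiag(x)\cdiag(y)<1$, this is at most
\[
2\min\big(1,\max(\cdiag(x),\cdiag(y))\big)\leq C\big(\omega(x)+\omega(y)\big).
\]
Discarding the pairs with $w>0$ can only decrease $F$. Hence $F(\gamma)\leq F(\pi)+C\Lambda$.

On $\Gamma$ we have
\[
\omega\oplus\omega\geq\log2,\qquad\log(2+c)\leq\log2+\omega\oplus\omega,\qquad\log\frac1{\theta(x)}\leq\omega(y),\qquad\log\frac1{\theta(y)}\leq\omega(x).
\]
So $\gamma$ is finite and $\braket{\log(2+c),\gamma}\leq2\Lambda$. Since $\gamma_1\leq\alpha$, we also have $\KL(\gamma_1|\theta\alpha)\leq\braket{\log\frac1\theta,\gamma_1}+m(\theta\alpha)\leq C\Lambda$, and likewise for $\gamma_2$. By Lemmas~\ref{lem:reduction} and~\ref{lem:pointwise}, the infimum of $F+R(\cdot|\theta\alpha,\theta\beta)$ over $\Pi(\gamma_1,\gamma_2)$ is at most
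\[
\Sk_1(\gamma_1,\gamma_2)+\braket{\cdiag,\alpha-\gamma_1}+\braket{\cdiag,\beta-\gamma_2}+C\Lambda\leq F(\gamma)+C\Lambda\leq F(\pi)+C\Lambda .
\]
Taking the infimum over $\pi$ concludes the proof.
\end{proof}

\section{Discussion}

With the local model, $\epsilon$ can be chosen from the dimension, the penalty $\rho$ and the desired accuracy alone, without looking at the data. This matters most when the measures consist of many weakly interacting parts, which is where a normalization by total masses fails.

Several points remain open. We have not tracked how $C$ grows with $d$, so the explicit bound \eqref{eq:feng} may be better than ours in high dimension unless $t$ is small. The constants $\frac d4$ and $\frac d8$ are sharp for the divergences studied here, which does not exclude that a different kind of regularization does better. We make no claim of sharpness for the constant in \eqref{eq:boundary}. Finally, the question of convexity raised in \citep{lacombe} for HUROT can be asked for the local model too, and we have not addressed it.

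\appendix

\section{Delayed proofs}\label{sec:appendix}

\begin{proof}[Proof of locality in Proposition~\ref{prop:properties}]
Let $\alpha_v=\alpha+\tau_v\alpha'$ and $\beta_v=\beta+\tau_v\beta'$. We may assume that both are non-zero, since otherwise $\SkL=(2\rho+\epsilon)m_a$ for the three pairs involved. Set
\[
\tilde a_v=a_\alpha+\tau_va_{\alpha'},\qquad\tilde b_v=a_\beta+\tau_va_{\beta'}.
\]
The function $K\tilde a_v$ is bounded below on the support of $\alpha_v$ by a positive constant independent of $v$. Since $K$ decays, $(K\tilde a_v)\tilde a_v=\sigma_v\alpha_v$ with $\sigma_v\to1$ uniformly on that support. Thus $\tilde a_v=a_{\sigma_v\alpha_v}$, and \eqref{eq:hellinger} gives $\|K\tilde a_v-\psi_{\alpha_v}\|_\infty\to0$. It follows that
\[
\frac{\dd a_{\alpha_v}}{\dd\tilde a_v}=\frac{K\tilde a_v}{\sigma_v\,\psi_{\alpha_v}}\to1\qquad\text{uniformly},
\]
and similarly for $\beta_v$. Hence using the reference $\tilde a_v\otimes\tilde b_v$ changes $J_\epsilon(\pi)$ by $o(1)\,m(\pi)$. With this reference, and for large $|v|$, $J_\epsilon$ is additive on sums of two plans that each stay within one cluster. Therefore
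\[
\limsup_{|v|\to\infty}\SkL(\alpha_v,\beta_v)\leq\SkL(\alpha,\beta)+\SkL(\alpha',\beta').
\]

Conversely, let $\pi^v$ be optimal for $(\alpha_v,\beta_v)$ up to $o(1)$. Its penalties are bounded by \eqref{eq:energy}, so its mass is bounded by Jensen's inequality. By \eqref{eq:young} with $\kappa=1$, the term $R$ is bounded below, so $\braket{c,\pi^v}$ is bounded as well. The part $\chi$ of $\pi^v$ that links different clusters thus has mass $\delta=O(|v|^{-2})$.

We claim that removing $\chi$ increases the objective by at most $o(1)$. The transport cost decreases. If $\delta>0$, the contribution of $\chi$ to the entropy is at least $\delta\log\delta-O(\delta)$, by \eqref{eq:young} with $\kappa=\delta$. For the penalties, convexity gives $\varphi(s-k)-\varphi(s)\leq\varphi(0)-\varphi(k)$ for $0\leq k\leq s$. By Jensen's inequality, the first penalty therefore increases by at most
\[
m(\alpha_v)\big(\varphi(0)-\varphi(\delta/m(\alpha_v))\big)=o(1),
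\]
and the second one is treated in the same way. The remaining plan $\pi^v-\chi$ splits between the two clusters, which gives the matching bound on the lower limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logconcave}]
The statement is invariant under invertible affine changes of variables and under adding a constant to $V$. By John's theorem, we may assume that $\min V=V(\xi_0)=0$ and that $\{V\leq1\}$ lies between the centered balls of radii $1$ and $d$. Then $V\geq1$ on the sphere of radius $2d$ around $\xi_0$, and convexity gives
\[
V(\xi)\geq\frac{|\xi-\xi_0|}{2d}-1\geq\frac{|\xi|}{2d}-\frac32\qquad\text{for all }\xi .
\]
Hence, for $|w|\leq\frac1{4d}$, the normalized density proportional to $e^{w\cdot\xi-V(\xi)}$ is at most $Ce^{-|\xi|/(4d)}$ everywhere and at least $1/C$ on the unit ball. In particular, $|M_0|\leq C$ and $C^{-1}\Id\preceq\Sigma_0\preceq C\,\Id$, which proves the first claim.

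The derivatives of $M_w$ and $\Sigma_w$ in $w$ are central moments of order two and three. They are therefore bounded by $C$ for $|w|\leq\frac1{4d}$. Since $|\Sigma_0^{1/2}w|\leq r$ implies $|w|\leq Cr$, the second claim holds for a small enough $r$ depending only on $d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
By homogeneity, assume that $\gamma$ is the law of a pair $(X,Y)$. Let $N=\lfloor\log_2(1+|X-Y|^2)\rfloor$, which takes finitely many values $n$, with probabilities $p_n$. Let $\gamma^n$ be the law of $(X,Y)$ given $N=n$, with marginals $\mu_n,\nu_n$.

Mixing the optimal regularized plans of the pairs $(\mu_n,\nu_n)$, and using $\MI(\cdot\,;\cdot)\leq H(N)+\MI(\cdot\,;\cdot\,|N)$, we get
\[
\OT_1(\gamma_1,\gamma_2)\leq\sum_np_n\OT_1(\mu_n,\nu_n)+H(N).
\]
By Lemma~\ref{lem:self} and $H(\bar X)\geq H(\bar X|N)$, we have $\OT_1(\gamma_1,\gamma_1)\geq\sum_np_n\OT_1(\mu_n,\mu_n)-C$, and likewise for $\gamma_2$. Thus
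\[
\Sk_1(\gamma_1,\gamma_2)\leq\sum_np_n\Sk_1(\mu_n,\nu_n)+H(N)+C .
\]
Since $\OT(\mu_n,\nu_n)\leq\braket{c,\gamma^n}\leq2^{n+1}$, \eqref{eq:balanced} with $t=2^{-n}$ gives $\Sk_1(\mu_n,\nu_n)\leq\braket{c,\gamma^n}+C(n+1)$. Gibbs' inequality with the weights $2^{-n-1}$ gives $H(N)\leq\E(N+1)$. Finally, $\E(N+1)\leq C\braket{\log(2+c),\gamma}$.
\end{proof}

\end{document}
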